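# Near-Optimal Excess Risk for Learnware with Unseen Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

A learnware market describes each of its $C$ models by a reduced kernel mean embedding (RKME), which compresses $N$ training samples into $M$ weighted points. A user with $N_t$ unlabeled samples trains a job selector from these specifications, although part of her job may be unseen by the market. Zhang et al. (2021) bound the excess risk of such a selector by $O((C+1)(N^{-1/2}+N_t^{-1/2})+M^{-1/2})$. In this paper, we obtain the rate
$$O\Big(N^{-1/2}+\sqrt{C/N_t}+\min\{M^{-1/2},\,C/M\}\Big)$$
for every bounded kernel and for smooth losses, including the square and logistic losses. For fixed $C$, the dependence on $M$ improves quadratically, with no condition on the dimension, the spectrum or the Bayes predictor. The first two terms also hold for non-smooth losses. Our approach adds public random features to the kernel used by developers and allows the selector to leave the comparison class. We prove that both changes are needed, and that smoothness cannot be dropped. For the square loss and finite-precision specifications, the rate is minimax optimal in all four parameters, up to a factor $\log M$ in the last term.

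## 1 Introduction

The learnware paradigm (Zhou 2016) lets users solve their jobs with models that others have already trained. Since training data stay with the developers, a user learns about a model's distribution only through its specification. A common specification is the RKME (Wu et al. 2020), a small weighted point set whose kernel mean embedding is close to that of the training data. This raises a basic question: how small can the specification be before the user loses accuracy?

Zhang et al. (2021) study the case where the user's job mixes $C$ uploaded jobs with an unseen one. They train a selector that either sends a sample to an uploaded model or declares it unseen. Their main theorem states that, given the mixture proportions, the excess risk over a ball of the reproducing kernel Hilbert space (RKHS) is
$$O\big((C+1)(N^{-1/2}+N_t^{-1/2})+M^{-1/2}\big).\tag{1}$$

This bound has two limitations. For fixed $C$, it reaches the rate $N^{-1/2}$ only when $M$ is proportional to $N$, so it certifies almost no compression. It also grows linearly with the size of the market. Faster rates in $M$ are known under conditions on the dimension or the spectrum, where the embedding itself can be approximated more accurately. For a general kernel, the embedding error $M^{-1/2}$ cannot be improved.

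In this paper, we show that the selector can converge faster than the embedding. The user needs the means of only enough functions to build one good predictor, and a reduced set can preserve these means while remaining a good RKME. We also show that a job of proportion $w_i$ costs only $\sqrt{w_i/N_t}$ in the user's sample size. The results are summarized below.

| Source of error | Zhang et al. (2021) | Theorem 1 (smooth loss) | Lower bound (Theorem 2) |
|---|---|---|---|
| Developers' data | $C/\sqrt N$ | $1/\sqrt N$ | $1/\sqrt N$ |
| User's data | $C/\sqrt{N_t}$ | $\min\{1,\sqrt{C/N_t}\}$ | $\min\{1,\sqrt{C/N_t}\}$ |
| Reduced sets | $1/\sqrt M$ | $\min\{1/\sqrt M,\ C/M\}$ | the same, with $M\ln M$ for $M$ |

Our guarantee concerns a modified protocol. Theorem 3 shows that a sharper analysis of the original protocol could not give it.

## 2 Preliminary

This section recalls the embeddings used as specifications.

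**Kernel Mean Embedding.** Let $k$ be a measurable kernel on $\mathcal X$ with $k(x,x)\le1$, separable RKHS $\mathcal H$ and feature map $\phi(x)=k(x,\cdot)$. The embedding of a distribution $P$ is $\int\phi\,dP$. The comparison class is $\mathcal G=\{g\in\mathcal H:\|g\|_{\mathcal H}\le B\}$. Its members satisfy $|g|\le B$.

**Reduced Kernel Mean Embedding.** Given a sample $\{x_n\}_{n=1}^N$, a reduced set $\{(\beta_r,z_r)\}_{r=1}^M\subset\mathbb R\times\mathcal X$ and a Hilbert-valued map $\varphi$, write
$$\Delta(\varphi)=\Big\|\frac1N\sum_{n=1}^N\varphi(x_n)-\sum_{r=1}^M\beta_r\varphi(z_r)\Big\|.$$
The RKME objective for the kernel $k$ is $\Delta(\phi)^2$.

## 3 Problem Setup

We adopt the setting of Theorem 1 of Zhang et al. (2021).

**Uploading Stage.** Developer $i\in[C]$ has $N$ i.i.d. samples from a feature distribution $P_i$. She uploads a model and a reduced set of size at most $M$, where $M\ge6$.

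**Deploying Stage.** The user has $N_t$ i.i.d. samples from a distribution $Q$. All samples are independent.

**Assumption 1** (unseen-job assumption)**.** $Q=\sum_{i=1}^Cw_iP_i+w_{\mathsf u}P_{\mathsf u}$, where $P_{\mathsf u}$ is arbitrary and the weights are nonnegative and sum to one.

As in (1), the weights are given. The selector is trained from the weights, the reduced sets and the user's sample. It consists of scores $\mathbf g=(g_1,\dots,g_C,g_{\mathsf u})$ and picks the job with the largest score. Its one-versus-rest risk is
$$R_\Psi(\mathbf g)=\sum_{i\in[C]\cup\{\mathsf u\}}w_i\,\mathbb E_{P_i}\Big[\psi(g_i(x))+\sum_{j\ne i}\psi(-g_j(x))\Big].$$
Let $\mathbf g^*$ minimize $R_\Psi$ over $\mathcal G^{C+1}$. The excess risk of $\mathbf g$ is $R_\Psi(\mathbf g)-R_\Psi(\mathbf g^*)$.

We keep the condition under which Zhang et al. define their selector: $\psi:\mathbb R\to\mathbb R$ is convex and $\psi(z)-\psi(-z)=-z$. Let $\Lambda\in(0,\infty]$ be a Lipschitz constant of $\psi'$, with $\Lambda=\infty$ for non-smooth losses. The standard examples are:

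- the square loss $(1-z)^2/4$, with $\Lambda=1/2$;
- the logistic loss $\ln(1+e^{-z})$, with $\Lambda=1/4$;
- the double hinge loss $\max\{-z,0,(1-z)/2\}$, with $\Lambda=\infty$.

## 4 Our Approach

We first split the risk into binary problems, and then describe the specification and the training procedure. The statements in this section are proved in Appendix A.

### 4.1 Expected Risk Decomposition

Let $A(z)=\psi(-z)$ and $\nu_i=w_iP_i$. We pool the uploaded jobs under the index $0$, by setting
$$\nu_0=\sum_{i=1}^C\nu_i,\qquad w_0=1-w_{\mathsf u},\qquad g_0=-g_{\mathsf u}.$$
Each density $\eta_i=d\nu_i/dQ$ takes values in $[0,1]$. Since $\psi(z)=A(z)-z$, risk rewriting (du Plessis, Niu, and Sugiyama 2015; Zhang et al. 2020) gives
$$R_\Psi(\mathbf g)=\sum_{i=0}^CR_i(g_i),\qquad R_i(h)=\int A(h)\,dQ-\int h\,d\nu_i.\tag{2}$$

Only slopes of $A$ in $[0,1]$ are useful. With $A'_+$ the right derivative, define
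$$p(z)=\min\{1,\max\{0,A'_+(z)\}\},\qquad \bar A(z)=A(0)+\int_0^zp(t)\,dt,$$
and let $F_i(h)=\int\bar A(h)\,dQ-\int h\,d\nu_i$. Let $I$ be the closure of $\{0\}\cup\{z:0\le A'_+(z)\le1\}$.

**Proposition 1.** *The set $I$ is an interval. If $\operatorname{clip}$ denotes projection onto $I$, then $R_i(\operatorname{clip}h)\le F_i(h)\le R_i(h)$ for every bounded measurable $h$.*

### 4.2 RKME with Public Sign Features

The next lemma is Krivine's (1979) rounding argument, stated for kernels.

**Lemma 1.** *There is a random function $s:\mathcal X\to\{\pm1\}$, whose law depends only on $k$, with the following property. For every $g\in\mathcal G$ there is a random variable $a$ on the same probability space such that $|a|\le2B$ and $\mathbb E[a\,s(x)]=g(x)$ for all $x$.*

Let $m=\lfloor M/3\rfloor-1$, so that $m\ge M/8$. Independently of all data, the market draws independent copies $s_1,\dots,s_m$ and publishes
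$$S(x)=\frac{(s_1(x),\dots,s_m(x))}{\sqrt m},\qquad k^+(x,x')=k(x,x')+M\langle S(x),S(x')\rangle.$$
Each developer works with the usual RKME objective, now for $k^+$. She may upload any reduced set satisfying
$$\Delta(\phi)^2+M\Delta(S)^2\le16/M.\tag{3}$$
Synthetic points and signed weights are allowed. Such a set is still an RKME for $k$ with error $O(M^{-1/2})$, so it remains available for other uses such as proportion estimation.

**Proposition 2.** *For every sample and every $S$, condition (3) holds for some reduced set of size at most $M$ whose weights are multiples of $M^{-2}$ in $[0,1]$.*

### 4.3 Selector Training with an Offset

Fix $\delta\in(0,1)$, and put $\ell=\ln(e/\delta)$ and $\rho=3B$. Consider an index $i\in\{0,\dots,C\}$ with $w_iN_t>\ell$, and a feature map $\varphi\in\{\phi,S\}$.

The user estimates $v_i=\int\varphi\,d\nu_i$ from the specifications. For $j\in[C]$, she projects developer $j$'s vector $\sum_r\beta_r\varphi(z_r)$ onto the unit ball and multiplies it by $w_j$. Call the result $\widetilde v_j$, and let $\widetilde v_0=\sum_{j=1}^C\widetilde v_j$. Then $\|\widetilde v_i\|\le w_i$.

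Set
$$\tau=\sqrt{\ell/(w_iN_t)}<1,\qquad\gamma=\rho\tau,\qquad\bar\varphi=(\varphi,1).$$
Starting at $u_1=0$, she makes one pass over her sample $x_1,\dots,x_{N_t}$:
$$h_t=\langle u_t,\bar\varphi\rangle-7\gamma,\qquad u_{t+1}=\Pi_\rho\Big(u_t-\gamma\big[p(h_t(x_t))\,\bar\varphi(x_t)-(\widetilde v_i,w_i)\big]\Big).\tag{4}$$
Here $\Pi_\rho$ is projection onto the ball of radius $\rho$. The output is $\bar h=N_t^{-1}\sum_th_t$.

This is projected stochastic gradient descent with the offset $-7\gamma$. The offset costs only $7\gamma w_i$ on job $i$, and it absorbs the gradient noise coming from the rest of $Q$.

### 4.4 A Summary of Deploying Approach

For each $i\in\{0,\dots,C\}$, the user proceeds as follows.

1. If $w_iN_t\le\ell$, she sets $\widehat g_i\equiv\operatorname{clip}(-B)$.
2. Otherwise she takes $\varphi=S$ if $(1+\Lambda B)\ell/M<w_i/\sqrt M$, and $\varphi=\phi$ if not. She runs (4) and sets $\widehat g_i=\operatorname{clip}\bar h$.

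The selector is $\widehat{\mathbf g}=(\widehat g_1,\dots,\widehat g_C,-\widehat g_0)$.

## 5 Theoretical Analysis

We present the upper bound first, followed by the lower bounds. The proofs are in Appendices B and C.

### 5.1 Excess Risk Bound for Job Selector

**Theorem 1.** *Suppose Assumption 1 holds and all reduced sets satisfy (3). Define*
$$\mathcal E(w)=w\sqrt{\frac\ell N}+\min\Big\{w,\sqrt{\frac{w\ell}{N_t}}\Big\}+\min\Big\{\frac w{\sqrt M},\frac{(1+\Lambda B)\ell}M\Big\}.$$
*There is an absolute constant $c$ such that, with probability at least $1-\delta$ over $S$ and the samples,*
$$R_\Psi(\widehat{\mathbf g})-R_\Psi(\mathbf g^*)\le cB\sum_{i=1}^C\mathcal E(w_i).$$
*The same bound holds in expectation. In particular, the excess risk is at most*
$$cB\left(\sqrt{\frac\ell N}+\min\Big\{1,\sqrt{\frac{C\ell}{N_t}}\Big\}+\min\Big\{\frac1{\sqrt M},\frac{(1+\Lambda B)\,C\ell}M\Big\}\right).\tag{5}$$

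For smooth losses, reduced sets of size $\min\{N,C\sqrt N\}$ therefore make the compression error as small as the developers' sampling error. Since $\mathcal E(0)=0$, we may replace $C$ in (5) by the number of jobs with $w_i>0$. Irrelevant learnwares cost nothing.

**Remark 1.** If the user always takes $\varphi=\phi$, the proof needs only $\Delta(\phi)\le4/\sqrt M$. Thus ordinary RKMEs already give $O(N^{-1/2}+\sqrt{C/N_t}+M^{-1/2})$, with or without smoothness.

**Remark 2.** The scores $\widehat g_i$ need not lie in $\mathcal G$. This does not affect their use, because the comparison between the one-versus-rest risk and the 0-1 risk (Zhang 2004) applies to all measurable scores.

### 5.2 Lower Bounds for Job Selector

A single exact real weight could encode a whole dataset, so a lower bound for arbitrary specifications must limit precision. Fix $\kappa\ge3$. On a finite domain, a *protocol* consists of:

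- a public random variable $U$, independent of the data;
- for each developer, any map from her sample and $U$ to a list of $M$ points, with weights in a fixed alphabet of size at most $M^\kappa$;
- any map from these lists, $U$, the proportions and the user's sample to a selector.

By Proposition 2, our approach can be run as such a protocol. Below, $c_\kappa>0$ depends only on $\kappa$. We say that a class of procedures *suffers* $r$ if there are a finite domain, a kernel with $k(x,x)\le1$ and a radius $B\le3$ such that every procedure in the class has expected excess risk at least $r$ on some instance of Assumption 1.

**Theorem 2.** *For the square loss and all $C,N,N_t\ge1$ and $M\ge6$, the class of all protocols suffers*
$$c_\kappa\left(\frac1{\sqrt N}+\min\Big\{1,\sqrt{\frac C{N_t}}\Big\}+\min\Big\{\frac1{\sqrt{M\ln M}},\frac C{M\ln M}\Big\}\right).$$

Hence the change of rate near $C=\sqrt M$ in (5) belongs to the problem itself. The next theorem shows that each departure from Zhang et al. (2021) is needed.

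**Theorem 3.**

*(a) For the square loss, protocols with output in $\mathcal G^{C+1}$ suffer $c_\kappa\big((C+1)N_t^{-1/2}+(M\ln M)^{-1/2}\big)$.*

*(b) For the square loss, let $C=1$ and let $N$ be sufficiently large in terms of $M$. Suppose the specification is the embedding of an exact minimizer of $\Delta(\phi)$. Then arbitrary selectors suffer $1/(8\sqrt M)$, even with exact real weights.*

*(c) For the double hinge loss and $C=1$, the class of all protocols suffers $c_\kappa/(\sqrt M\ln M)$.*

## 6 Related Work and Discussion

We discuss earlier results on the problem, and then the origins of our tools.

**Related Topics.** The selector of Zhang et al. (2021) builds on learning with augmented classes, for which Zhang et al. (2020) prove a bound that is also linear in the number of classes. The survey of Zhou and Tan (2022) records the general $M^{-1/2}$ rate for RKME, together with dimension-dependent improvements. Faster approximation of embeddings is known in finite-dimensional RKHSs (Bach, Lacoste-Julien, and Obozinski 2012), for Euclidean data with dimension-dependent bounds (Phillips and Tai 2020; Dwivedi and Mackey 2021), and under spectral decay (Hayakawa, Oberhauser, and Lyons 2022). These results can be stronger in their own regimes. They do not beat $M^{-1/2}$ uniformly over kernels and distributions, and by Theorem 3(b) even the best approximation of the embedding does not.

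Lei, Tan, and Zhou (2024) study how RKME protects training data. Like (1), our theorem concerns accuracy and makes no privacy claim. The construction proving Proposition 2 uses sample points, but Theorem 1 holds for any solution of (3). Moreover, the $C/M$ rate needs only the condition on $\Delta(S)$. By Carathéodory's theorem, that condition can be met with $m+1$ points from a public list containing one point for each value of $S$. Such a reduced set depends on the data only through $m$ averages.

**Related Techniques.** Learning from averages of random features is the idea of compressive learning (Gribonval et al. 2021). Rudi and Rosasco (2017) show that about $\sqrt n$ random features suffice for ridge regression with $n$ labeled samples, when the risk has a minimizer in the RKHS. Wang (2026) treats misspecified cases under source conditions. The $1/m$ rate in expectation for smooth losses comes from Maurey's sampling argument; see Shalev-Shwartz, Srebro, and Zhang (2010). Lemma 2 adds a gradient correction to obtain this rate with high probability against an arbitrary comparator.

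The proof of Proposition 2 combines moment matching by recombination (Turner, Liu, and Rigollet 2021; Hayakawa, Oberhauser, and Lyons 2022) with iterated rounding in the style of Beck and Fiala (1981). Lemma 3 starts from the regret inequality of Zinkevich (2003). It resembles the optimistic rates of Srebro, Sridharan, and Tewari (2010), with the offset taking the place of smoothness. The lower bounds use Assouad's hypercube method and information bounds on messages, as in distributed estimation (Zhang et al. 2013).

## 7 Conclusion

We improved all three terms in the excess risk bound for learnware with unseen jobs. For smooth losses and a fixed number of relevant jobs, the error due to the reduced sets is $O(1/M)$ for every bounded kernel. For the square loss, the full rate is optimal among finite-precision protocols up to a logarithm in $M$. It remains open to close this logarithmic gap, and to find the optimal rate when the proportions must also be estimated.

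## References

Bach, F.; Lacoste-Julien, S.; and Obozinski, G. 2012. On the equivalence between herding and conditional gradient algorithms. In *ICML*.

Beck, J.; and Fiala, T. 1981. "Integer-making" theorems. *Discrete Applied Mathematics* 3.

du Plessis, M. C.; Niu, G.; and Sugiyama, M. 2015. Convex formulation for learning from positive and unlabeled data. In *ICML*.

Dwivedi, R.; and Mackey, L. 2021. Kernel thinning. arXiv:2105.05842.

Gribonval, R.; Blanchard, G.; Keriven, N.; and Traonmilin, Y. 2021. Compressive statistical learning with random feature moments. *Mathematical Statistics and Learning* 3.

Hayakawa, S.; Oberhauser, H.; and Lyons, T. 2022. Positively weighted kernel quadrature via subsampling. In *NeurIPS*.

Krivine, J.-L. 1979. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Advances in Mathematics* 31.

Lei, H.-Y.; Tan, Z.-H.; and Zhou, Z.-H. 2024. On the ability of developers' training data preservation of learnware. In *NeurIPS*.

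Phillips, J. M.; and Tai, W. M. 2020. Near-optimal coresets of kernel density estimates. *Discrete & Computational Geometry* 63.

Rudi, A.; and Rosasco, L. 2017. Generalization properties of learning with random features. In *NeurIPS*.

Shalev-Shwartz, S.; Srebro, N.; and Zhang, T. 2010. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization* 20.

Srebro, N.; Sridharan, K.; and Tewari, A. 2010. Smoothness, low noise and fast rates. In *NeurIPS*.

Turner, P.; Liu, J.; and Rigollet, P. 2021. A statistical perspective on coreset density estimation. In *AISTATS*.

Wang, C. 2026. On the optimality of random features under general conditions: Misspecified cases and robust learning. arXiv:2610.18333.

Wu, X.-Z.; Xu, W.; Liu, S.; and Zhou, Z.-H. 2020. Model reuse with reduced kernel mean embedding specification. arXiv:2001.07135.

Zhang, T. 2004. Statistical analysis of some multi-category large margin classification methods. *JMLR* 5.

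Zhang, Y.; Duchi, J.; Jordan, M. I.; and Wainwright, M. J. 2013. Information-theoretic lower bounds for distributed statistical estimation with communication constraints. In *NeurIPS*.

Zhang, Y.-J.; Yan, Y.-H.; Zhao, P.; and Zhou, Z.-H. 2021. Towards enabling learnware to handle unseen jobs. In *AAAI*.

Zhang, Y.-J.; Zhao, P.; Ma, L.; and Zhou, Z.-H. 2020. An unbiased risk estimator for learning with augmented classes. In *NeurIPS*.

Zhou, Z.-H. 2016. Learnware: On the future of machine learning. *Frontiers of Computer Science* 10.

Zhou, Z.-H.; and Tan, Z.-H. 2022. Learnware: Small models do big. arXiv:2210.03647.

Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*.

## Appendix A. Proofs for Section 4

### A.1 Proof of Proposition 1

The function $A(z)-z/2$ is even and convex. Hence the nondecreasing function $A'_+$ is at most $1/2$ on $(-\infty,0)$ and at least $1/2$ on $[0,\infty)$. It follows that $I$ is an interval and that $\bar A=A$ on $I$.

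To the right of $I$ we have $p=1<A'_+$, and to its left $p=0>A'_+$. So $\bar A\le A$ everywhere. Also, for $\eta\in[0,1]$, the value $\bar A(z)-\eta z$ does not increase when $z$ moves toward $I$. Thus
$$A(\operatorname{clip}z)-\eta\operatorname{clip}z\le\bar A(z)-\eta z\le A(z)-\eta z.$$
Take $z=h(x)$ and $\eta=\eta_i(x)$, and integrate against $Q$. ∎

### A.2 Proof of Lemma 1

In $\mathcal H\oplus\mathbb R^2$, consider the unit vectors
$$u_x=\big(\phi(x),\sqrt{1-k(x,x)},0\big),\qquad v_g=\big(g/B,0,\sqrt{1-\|g\|_{\mathcal H}^2/B^2}\big).$$
They satisfy $\langle u_x,v_g\rangle=g(x)/B$. Let $\alpha=\ln(1+\sqrt2)$, so that $\sinh\alpha=1$, and define
$$T_\pm u=\bigoplus_{r\ge0}(\pm1)^r\sqrt{\frac{\alpha^{2r+1}}{(2r+1)!}}\;u^{\otimes(2r+1)}.$$
These maps send unit vectors to unit vectors, and $\langle T_+u,T_-v\rangle=\sin(\alpha\langle u,v\rangle)$.

Let $W$ be an isonormal Gaussian process on this separable direct sum. Expansion in an orthonormal basis gives a jointly measurable version. Put
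$$s(x)=\operatorname{sgn}W(T_+u_x),\qquad a=\frac{\pi B}{2\alpha}\operatorname{sgn}W(T_-v_g),$$
with $\operatorname{sgn}0=1$. Jointly Gaussian standard variables $G,G'$ with correlation $r$ satisfy $\mathbb E[\operatorname{sgn}G\operatorname{sgn}G']=\frac2\pi\arcsin r$. Since $\alpha<\pi/2$, this gives $\mathbb E[a\,s(x)]=g(x)$. Finally, $\pi/(2\alpha)<2$. ∎

### A.3 Proof of Proposition 2

Let $q=m+1=\lfloor M/3\rfloor\ge M/4$. We first find probability weights on at most $M$ sample points with $\Delta(S)=0$ and $\Delta(\phi)^2\le2/q$. If $N\le M$, we keep the whole sample.

Otherwise, consider the polytope of $\beta\in[0,1/q]^N$ satisfying the $q$ equations
$$\sum_n\beta_n=1,\qquad\sum_n\beta_nS(x_n)=\frac1N\sum_nS(x_n).$$
On it define
$$J(\beta)=\Big\|\sum_n(\beta_n-1/N)\phi(x_n)\Big\|^2-2\|\beta\|_2^2.$$
We start at the uniform vector, which is feasible and has $J\le0$.

Let $T$ be the set of coordinates in $(0,1/q)$, and suppose $|T|>2q$. The directions supported on $T$ that preserve the equations form a subspace of dimension at least $|T|-q>|T|/2$. The Gram matrix $(k(x_n,x_{n'}))_{n,n'\in T}$ is positive semidefinite with trace at most $|T|$. Its compression to the subspace therefore has an eigenvalue below $2$.

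Along a corresponding eigenvector, $J$ is concave. So one endpoint of the feasible segment through $\beta$ in this direction has no larger value of $J$. Moving there decreases $|T|$.

After at most $N$ moves we have $|T|\le2q$. At most $q$ coordinates equal $1/q$, so the support has size at most $3q\le M$. Since $J\le0$, we get $\Delta(\phi)^2\le2\|\beta\|_2^2\le2/q\le8/M$.

Now round the weights down to multiples of $M^{-2}$. This changes $\Delta(\phi)$ and $\Delta(S)$ by at most $1/M$ each. The left side of (3) is then at most $(\sqrt{8/M}+1/M)^2+1/M\le16/M$. ∎

## Appendix B. Proof of Theorem 1

For $r>0$, write $X\preceq r$ if $\mathbb E\exp(\ell X/r)\le e^{2\ell}$. We use the following facts.

- The relation is preserved when $X$ decreases, and when $r$ increases (by Jensen's inequality). It holds whenever $X\le r$.
- If $\mathbb Ee^{\lambda X}\le e^2$ for some $\lambda>0$, then $X\preceq\ell/\lambda$.
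- If $X\preceq r$ and $X'\preceq r'$, then $X+X'\preceq r+r'$. This is Hölder's inequality and needs no independence.
- If $X\preceq r$, then $\mathbb EX\le2r$ and $\Pr(X>3r)\le e^{-\ell}\le\delta$.

In the next two lemmas, we fix $i$ and drop it from the notation.

**Lemma 2.** *Let $\Lambda<\infty$ and fix $g\in\mathcal G$. There is a random function $f=\langle\theta,S\rangle$ with $\|\theta\|\le\rho$, constructed independently of all samples, such that*
$$F(f)-F(g)\preceq32B(1+\Lambda B)\ell/m.$$

*Proof.* Take i.i.d. pairs $(a_j,s_j)$ from Lemma 1. Let $t=\min\{B,1/(2\Lambda)\}$ and
$$\zeta_j=\int(p(g)-\eta)s_j\,dQ\in[-1,1],\qquad f_0=\frac1m\sum_ja_js_j,\qquad f=f_0-\frac tm\sum_j\zeta_js_j.$$
The coefficients $\theta_j=(a_j-t\zeta_j)/\sqrt m$ satisfy $\|\theta\|\le3B$. With $V=m^{-1}\sum_j\zeta_j^2$, Cauchy–Schwarz gives $|f-f_0|^2\le t^2V$ pointwise. Also, $\int(p(g)-\eta)g\,dQ=\mathbb E[a_1\zeta_1]$ by Fubini's theorem.

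Since $p$ is $\Lambda$-Lipschitz and $\Lambda t^2\le t/2$,
$$\begin{aligned}F(f)-F(g)&\le\int(p(g)-\eta)(f-g)\,dQ+\frac\Lambda2\|f-g\|_{L^2(Q)}^2\\&\le\underbrace{\frac1m\sum_j\Big(a_j\zeta_j-\frac t2\zeta_j^2-\mathbb E[a_1\zeta_1]\Big)}_{X_1}+\Lambda\underbrace{\|f_0-g\|_{L^2(Q)}^2}_{X_2}.\end{aligned}$$

For $X_1$, put $\lambda=t/(8B^2)$ and $y=\lambda a_j\zeta_j$. Then $|y|\le1/4$ and $y^2\le\lambda t\zeta_j^2/2$. The inequality $e^{y-y^2}\le1+y$, valid for $y\ge-1/2$, yields
$$\mathbb E\exp\big(\lambda(a_j\zeta_j-t\zeta_j^2/2)\big)\le1+\lambda\mathbb E[a_1\zeta_1]\le e^{\lambda\mathbb E[a_1\zeta_1]}.$$
By independence, $\mathbb Ee^{\lambda mX_1}\le1$. Hence $X_1\preceq(8B+16\Lambda B^2)\ell/m$.

For $X_2$, Hoeffding's lemma shows that $f_0(x)-g(x)$ is sub-Gaussian with variance proxy $4B^2/m$. Thus, for every $x$,
$$\mathbb E\exp\big(m(f_0(x)-g(x))^2/(16B^2)\big)\le\sqrt2.$$
Jensen's inequality over $x\sim Q$ gives $\mathbb E\exp(mX_2/(16B^2))\le\sqrt2$, so $X_2\preceq16B^2\ell/m$. Adding the two bounds proves the lemma. ∎

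**Lemma 3.** *Fix $\varphi$, an estimate $\widetilde v$ with $\|\widetilde v\|\le w$, and $f=\langle\theta,\varphi\rangle$ with $\|\theta\|\le\rho$. If $wN_t>\ell$, then over the user's sample the output of (4) satisfies*
$$F(\bar h)-F(f)-2\rho\|\widetilde v-v\|\preceq15\rho\sqrt{w\ell/N_t}.$$

*Proof.* Write $n=N_t$ and $u^\circ=(\theta,0)$, and let $\mathbb E_t$ denote expectation given $x_1,\dots,x_{t-1}$. Define
$$d_t=\langle u_t-u^\circ,\bar\varphi\rangle,\qquad p_t=p(h_t(x_t)),\qquad Y_t=p_t\,(2\gamma-d_t(x_t)).$$
Then $h_t-f=d_t-7\gamma$ and $|d_t|\le2\sqrt2\rho$. Since $\gamma\le\rho$, we have $|Y_t|\le5\rho p_t$.

As $p(z)$ is a subgradient of $\bar A$ at $z$,
$$\begin{aligned}F(h_t)-F(f)&\le\mathbb E_t\big[p_t(d_t(x_t)-7\gamma)\big]-\langle u_t-u^\circ,(v,w)\rangle+7\gamma w\\&\le-\mathbb E_tY_t-5\gamma\mathbb E_tp_t-\langle u_t-u^\circ,(\widetilde v,w)\rangle+7\gamma w+2\rho\|\widetilde v-v\|.\end{aligned}\tag{6}$$

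The update direction $G_t=p_t\bar\varphi(x_t)-(\widetilde v,w)$ satisfies $\|G_t\|^2\le2(p_t+w)^2\le4(p_t+w)$. Telescoping $\|u_{t+1}-u^\circ\|^2\le\|u_t-\gamma G_t-u^\circ\|^2$ gives
$$\sum_t\langle u_t-u^\circ,G_t\rangle\le\frac{\rho^2}{2\gamma}+2\gamma\sum_t(p_t+w).$$
Equivalently,
$$-\sum_t\langle u_t-u^\circ,(\widetilde v,w)\rangle\le\frac{\rho^2}{2\gamma}+2\gamma nw+\sum_tY_t.$$
We insert this into the sum of (6) over $t$ and use the convexity of $F$. With $Z=\sum_t(Y_t-\mathbb E_tY_t-5\gamma\mathbb E_tp_t)$, we obtain
$$F(\bar h)-F(f)-2\rho\|\widetilde v-v\|\le\frac{\rho}{2\tau n}+9\rho\tau w+\frac Zn.$$

Let $\lambda=\tau/(5\rho)$, so that $|\lambda Y_t|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$, together with $p_t^2\le p_t$ and $25\lambda\rho^2=5\gamma$, we get
$$\mathbb E_te^{\lambda Y_t}\le\exp\big(\lambda\mathbb E_tY_t+5\lambda\gamma\,\mathbb E_tp_t\big).$$
Hence $\mathbb Ee^{\lambda Z}\le1$, and $Z/n\preceq5\rho\ell/(\tau n)$. The lemma follows from $\ell/(\tau n)=\tau w=\sqrt{w\ell/n}$ and $\ell\ge1$. ∎

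**Proof of Theorem 1.** Let $X_i=R_i(\widehat g_i)-R_i(g_i^*)$ for $0\le i\le C$.

*Case 1: $w_iN_t\le\ell$.* The function $\bar A$ is nondecreasing and $|g_i^*|\le B$. By Proposition 1,
$$X_i\le F_i(-B)-F_i(g_i^*)\le2Bw_i\le2B\mathcal E(w_i).$$

*Case 2: $w_iN_t>\ell$.* Condition on $S$. Let $D_j$ be the distance between developer $j$'s empirical mean of $\varphi$ and $\int\varphi\,dP_j$. Then $\mathbb ED_j\le N^{-1/2}$, and changing one sample changes $D_j$ by at most $2/N$. The bounded differences inequality gives
$$\mathbb Ee^{tD_j}\le\exp\big(tN^{-1/2}+t^2/(2N)\big)\quad\text{for }t>0.$$
Taking $t=\sqrt{N\ell}$ shows that $D_j\preceq\sqrt{\ell/N}$.

Projection onto the unit ball does not increase the distance to $\int\varphi\,dP_j$. By (3), we therefore have
$$\|\widetilde v_i-v_i\|\preceq w_i\big(\sqrt{\ell/N}+\epsilon_\varphi\big),\qquad\epsilon_\phi=4/\sqrt M,\quad\epsilon_S=4/M.$$
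For $i=0$, this follows by summing over the developers.

Now apply Lemma 3, conditionally on everything except the user's sample. If $\varphi=\phi$, take $f=g_i^*$. If $\varphi=S$, take $f$ from Lemma 2 with $g=g_i^*$. Proposition 1 and $m\ge M/8$ give
$$X_i\preceq6Bw_i\sqrt{\frac\ell N}+45B\sqrt{\frac{w_i\ell}{N_t}}+\begin{cases}24Bw_i/\sqrt M,&\varphi=\phi,\\280B(1+\Lambda B)\ell/M,&\varphi=S.\end{cases}$$
By the choice of $\varphi$, it follows that $X_i\preceq280B\,\mathcal E(w_i)$.

*Summation.* Indices with $w_i=0$ have $X_i\le0$ and can be discarded. The function $\mathcal E$ is concave with $\mathcal E(0)=0$, so $\mathcal E(w_0)\le\sum_{i=1}^C\mathcal E(w_i)$. By (2),
$$R_\Psi(\widehat{\mathbf g})-R_\Psi(\mathbf g^*)\preceq560B\sum_{i=1}^C\mathcal E(w_i),$$
unless all $w_i$ vanish, in which case the claim is immediate. This proves the bound both in probability and in expectation. Inequality (5) follows from $\sum_{i=1}^Cw_i\le1$ and $\sum_{i=1}^C\sqrt{w_i}\le\sqrt C$. ∎

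## Appendix C. Proofs of the Lower Bounds

Each instance below depends on a vector $\sigma$ of independent uniform signs. It suffices to bound, on average over $\sigma$, the excess risk over some comparator in $\mathcal G^{C+1}$. Jobs that are not mentioned have weight zero and a fixed distribution.

Let $O$ be the user's observation and $\bar\sigma_j=\mathbb E[\sigma_j\mid O]$. Pinsker's inequality and the independence of the signs give
$$\sum_j\mathbb E\bar\sigma_j^2\le2\sum_j\mathrm I(\sigma_j;O)\le2\,\mathrm I(\sigma;O),\tag{7}$$
where $\mathrm I$ is mutual information in nats. We bound it in two ways.

- One uploaded list carries at most $b=M\ln(|\mathcal X|M^\kappa)$ nats. Let $d_M=\lceil KM\ln M\rceil$. If $K=K(\kappa)$ is large enough and $|\mathcal X|=2d_M$, then $b\le d_M/8$.
- A sample of size $n$ from a law with density $1\pm\tau$ relative to a fixed law carries at most $n\tau^2$ nats, because $\mathrm{KL}\le\chi^2$.

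For the square loss, $R_i\ge0$ and
$$R_i(h)=\tfrac14+\tfrac14\int\big(h^2-2h(2\eta_i-1)\big)\,dQ.\tag{8}$$

### C.1 Proof of Theorem 2

We use points $x=(l,j,\varepsilon)$, where $l$ indexes a block, $j\in[d]$ and $\varepsilon\in\{\pm1\}$. Take $B=3$ and
$$k(x,x')=\tfrac13\big(1+\mathbb 1[l=l']+\mathbb 1[x=x']\big).$$
A function $g(x)=a+a'_l+a''_x$ satisfies
$$\|g\|_{\mathcal H}^2\le3\big(a^2+\|a'\|_2^2+\|a''\|_2^2\big).\tag{9}$$
For jobs of weight zero, we use the comparator $-1$, which has zero risk.

**The terms in $M$ and $N$.** Use a single block and let $Q$ be uniform. For an integer $L\le\min\{C,\sqrt d\}$ and $i\in[L]$, set
$$w_i=\frac1{2L},\qquad P_i(j,\varepsilon)=\frac{1+\varepsilon\sigma_{ij}L/\sqrt d}{2d}.$$
Then $\nu_0\le Q$, so Assumption 1 holds with $w_{\mathsf u}=1/2$. Moreover,
$$2\eta_i-1=\frac1L-1+\frac{\varepsilon\sigma_{ij}}{\sqrt d},\qquad2\eta_0-1=\frac\varepsilon{\sqrt d}\sum_{i=1}^L\sigma_{ij}.$$
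Take the comparators $g_i=2\eta_i-1$ for $i\in[L]$, and $g_0=0$. They lie in $\mathcal G$ by (9). Minimizing the conditional expectation of (8) pointwise shows that the expected excess risk is at least
$$\frac1{4d^2}\sum_{i,j}\big(1-\mathbb E\bar\sigma_{ij}^2\big)-\frac1{4d^2}\sum_j\mathbb E\Big(\sum_i\bar\sigma_{ij}\Big)^2.$$

The user's sample is independent of $\sigma$ and of the lists. Given $U$, the pairs formed by $\sigma_i=(\sigma_{ij})_j$ and the $i$-th list are independent. Hence, given $U$, the variables $\bar\sigma_{ij}$ are centered and independent across $i$, and the cross terms vanish. If $\mathrm I(\sigma_i;O)\le d/8$ for every $i$, then by (7) the excess risk is at least
$$\frac1{4d^2}\sum_{i,j}\big(1-2\mathbb E\bar\sigma_{ij}^2\big)\ge\frac L{8d}.$$
The condition holds for $d=d_M$ and $L=\min\{C,\lfloor\sqrt d\rfloor\}$, which gives the term in $M$. It also holds for $L=1$ and $d=\lceil\sqrt{8N}\rceil$, since the developer's whole sample then carries at most $N/d\le d/8$ nats. This gives the term in $N$.

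**The term in $N_t$.** Use $L=\min\{C,N_t\}$ blocks, and put $d=\lceil2\sqrt{N_t/L}\rceil$ and $\tau=1/(2\sqrt d)$. For $i\in[L]$, let $P_i$ be uniform on block $i$ and let $w_i=1/(2L)$. Set
$$Q(x)=\frac{1+t_x}{2Ld},\qquad t_x=\tau\varepsilon\sigma_{lj}.$$
Since $|t_x|\le1/2$, we have $\nu_0\le Q$. Only the user's sample depends on $\sigma$, so (7) gives $\sum_{l,j}\mathbb E\bar\sigma_{lj}^2\le2N_t\tau^2\le Ld/8$.

At a point $x$ of block $i$, replacing the score $0$ by $z$ changes either of $R_i$ and $R_0$ by
$$\frac{(1+t_x)z^2+2t_xz}{8Ld}.$$
For any $z$ chosen from $O$, the numerator has conditional mean at least $-2\tau^2\bar\sigma_{lj}^2$.

Take $g_0=0$, and let $g_i$ equal $-t_x$ on block $i$ and $-1$ elsewhere. By (9), $\|g_i\|_{\mathcal H}^2\le7.5$. This comparator has zero loss outside block $i$. Inside the block its numerator is $t_x^3-t_x^2$, and the cubic terms cancel over $\varepsilon$. The expected excess risk is therefore at least
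$$\frac{\tau^2}{4Ld}\sum_{l,j}\big(1-4\mathbb E\bar\sigma_{lj}^2\big)\ge\frac1{32d}\ge\frac1{96}\sqrt{\frac L{N_t}}.$$
The largest of the three bounds is at least one third of their sum. ∎

### C.2 Proof of Theorem 3

In (a) and (b), we take $k(x,x')=\mathbb 1[x=x']$ and $B=1$. Then $\mathcal G$ is the Euclidean unit ball.

**(a)** For outputs in $\mathcal G^{C+1}$, each coordinate of (2) has nonnegative excess risk. Let $\mathcal X=[d]\times\{\pm1\}$ and $y(j,\varepsilon)=\varepsilon\sigma_j$.

First take $d=d_M$. Let $Q$ be uniform, let $P_1$ be uniform on $\{y=1\}$, and let $w_1=1/2$. By (8),
$$R_1(g)=\frac14-\frac{\langle y,g\rangle}{4d}+\frac{\|g\|_2^2}{8d}.$$
By (7), $\mathbb E\|\mathbb E[y\mid O]\|_2\le\sqrt{2d}/2$. Hence any output in $\mathcal G$ has expected risk at least $1/4-\sqrt{2d}/(8d)$. Comparing with $y/\sqrt{2d}$ gives excess risk at least $(\sqrt{2d}-1)/(8d)$, which is of order $(M\ln M)^{-1/2}$.

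Next take $d=8N_t$ and $w_{\mathsf u}=1$, and let $Q$ be uniform on $\{y=1\}$. Write $\chi$ for the indicator of this set. For each of the $C+1$ coordinates,
$$R_i(g)=\frac14\int(1+g)^2dQ\ge\frac14+\frac{\langle\chi,g\rangle}{2d}.$$
The user sees at most $N_t$ signs, so $\|\mathbb E[\chi\mid O]\|_2^2\le(d+N_t)/2=9d/16$. Her expected risk is thus at least $1/4-3/(8\sqrt d)$. The comparator $-\chi/\sqrt d$ has risk $1/4-1/(2\sqrt d)+1/(4d)$. Since $d\ge8$, each coordinate contributes at least $0.03/\sqrt d$. Taking the worse of the two constructions proves (a).

**(b)** The domain consists of $M$ heavy points and the light points $[2M]\times\{\pm1\}$. Let $P_1$ put mass $1/(2M)$ on each heavy point and $1/(4M)$ on each $(j,\sigma_j)$. Define $P_{\mathsf u}$ in the same way from $-\sigma$, and let $w_1=1/2$. Then $Q$ does not depend on $\sigma$, and $R_0=R_1$.

For this kernel, a minimizer of $\Delta(\phi)$ keeps the $M$ largest empirical frequencies. The sample counts, indexed by the heavy points and by $j\in[2M]$, are independent of $\sigma$. With probability tending to one as $N\to\infty$, every heavy count exceeds every light count. On this event the embedding is a function of the heavy counts alone. The conditional mean of $\eta_1$ is then $1/2$ everywhere, and by (8) each binary risk has conditional mean at least $1/4$.

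The comparator equal to $\varepsilon\sigma_j/(2\sqrt M)$ on light points and to $0$ on heavy points has norm one. Its binary risk is
$$\frac18+\frac18\Big(1-\frac1{2\sqrt M}\Big)^2\le\frac14-\frac3{32\sqrt M}.$$
The total excess risk is thus at least $3/(16\sqrt M)-o(1)$ as $N\to\infty$, uniformly over selectors.

**(c)** Let $d=\lceil KM\ln^2M\rceil$, $\mathcal X=[d^2]$ and $b'=b+\ln(d^2+1)+\ln d$. Choose $K=K(\kappa)$ so large that $128\,b'\ln d\le d$ and that $d$ exceeds the absolute constants needed below.

*The domain.* There are vectors $\xi_x\in\{\pm1\}^d$, $x\in\mathcal X$, with the following property: for every $T\subset\mathcal X$ of size $d$, the matrix $V_T$ with rows $(\xi_x)_{x\in T}$ satisfies $\|V_T\|_{\rm op}^2\le32d\ln d$.

To see this, choose all entries independently and uniformly. The operator norm is at most twice the maximum of $u^\top V_Tv$ over a $1/4$-net of the unit sphere, which can be taken of size at most $9^d$. Hoeffding's inequality and a union bound give failure probability at most $d^{2d}\,9^{2d}\,d^{-4d}<1$.

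Put $t=1/(128d\ln d)$ and let $G$ be a standard Gaussian vector. For every such $T$,
$$\mathbb Ee^{t\|V_T\sigma\|^2}=\mathbb Ee^{\sqrt{2t}\,G^\top V_T\sigma}\le\mathbb Ee^{t\|V_T^\top G\|^2}=\det(\mathrm{Id}-2tV_TV_T^\top)^{-1/2}\le e^{2td^2}.\tag{10}$$
The last step uses $2t\|V_T\|_{\rm op}^2\le1/2$ and $\|V_T\|_F^2=d^2$.

*The instance.* Take $k(x,x')=\frac12(1+\langle\xi_x,\xi_{x'}\rangle/d)$ and $B=3$. Let $Q$ be uniform, and define
$$D(x)=\frac{\langle\sigma,\xi_x\rangle-3\sqrt d}d\le1,\qquad\eta_1(x)=\mathbb 1[D(x)>0].$$
This determines $w_1$, $P_1$ and $P_{\mathsf u}$, where a component of weight zero is chosen arbitrarily. Again $R_0=R_1$.

The comparator $g=-1+D$ has squared norm at most $2((1+3/\sqrt d)^2+1)\le9$. For the double hinge loss, $A(z)=\max\{0,(1+z)/2,z\}$, and hence $A(g)-\eta_1g=\eta_1-D_+/2$. By the central limit theorem,
$$\mathbb ER_1(g)\le\mathbb Ew_1-c_0/\sqrt d$$
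for an absolute constant $c_0>0$ and all large $d$.

*The user's risk.* Condition on $U$ and on the user's sample, which are independent of $\sigma$. The pair formed by the list and $w_1$ takes at most $e^b(d^2+1)$ values. With probability at least $1-1/d$, its realized value therefore has probability at least $e^{-b'}$. In that case, the posterior of $\sigma$ has density at most $e^{b'}$ relative to the uniform law. Jensen's inequality and (10) then give, for every $T$ of size $d$,
$$\mathbb E\big[\|V_T\sigma\|^2\mid O\big]\le b'/t+2d^2\le3d^2.$$

Let $\bar\eta=\mathbb E[\eta_1\mid O]$. If $\bar\eta>1/2$ on some set $T$ of size $d$, the left side would exceed $9d^2/2$. So $Q(\bar\eta>1/2)\le1/d$ on this event, and $\mathbb E\,Q(\bar\eta>1/2)\le2/d$ overall.

Since $\inf_z(A(z)-\bar\eta z)=\min\{\bar\eta,1-\bar\eta\}$, every score has expected binary risk at least
$$\mathbb E\int\min\{\bar\eta,1-\bar\eta\}\,dQ\ge\mathbb Ew_1-2/d.$$
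The total excess risk is thus at least $2(c_0/\sqrt d-2/d)\ge c_0/\sqrt d$, which proves (c). ∎
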